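# The Cost of Losing Conjugacy: Sharp Worst-Case Rate of a Modified Conjugate Gradient Method with Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified conjugate gradient method of C. Li generates sufficient descent directions, but they are not conjugate. We ask what this costs when the line search is exact and no restarts are made. Let $f$ be any $C^\infty$ strongly convex function with Lipschitz gradient whose Hessian at the minimizer has condition number $\kappa>1$. We prove that the error in $f$ is $O(k^{-1/(\kappa-1)})$ from every starting point, and that this order is attained from starting points arbitrarily close to the minimizer. If the starting point is uniformly distributed in a ball about the minimizer, the expected error is at least a constant times $k^{-1/(\kappa-1)-1/2}$. On every strongly convex quadratic with $\kappa\ge5$, even in two variables, the worst-case number of iterations needed to halve the error is of order $2^\kappa$.

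**Keywords:** *unconstrained optimization, conjugate gradient method, exact line search, sublinear convergence, random starting point*

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is smooth and strongly convex. We translate so that the minimizer is $0$ and $f(0)=0$, and we write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A conjugate gradient method for (1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\tag{2}$$

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1).\tag{3}$$

Fletcher and Reeves [2] chose

$$\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2.\tag{4}$$

With exact line search on a strongly convex quadratic, this choice gives conjugate directions and terminates within $n$ steps. Zoutendijk [3] and Al-Baali [4] proved its global convergence for general functions. Gilbert and Nocedal [5] extended the convergence theorem to every method with

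$$|\beta_k|\le\beta_k^{FR}.\tag{5}$$

Less is known about rates without restarts. Crowder and Wolfe [6] and Powell [7] showed that a nonstandard first direction can reduce the conjugate gradient method to linear convergence on a quadratic. Powell [8] observed that an FR direction almost orthogonal to the gradient can stay so. Das Gupta, Freund, Sun and Taylor [9] gave nonasymptotic bounds for FR on smooth strongly convex functions, and computed worst-case functions for up to four steps.

Li [1] proposed a parameter that guarantees sufficient descent, and closed by remarking that the resulting directions are not conjugate. We ask how much speed is lost. Since conjugacy is exploited through exact line search, we study the method with that search. It then lies on the lower boundary of the class (5).

In this paper we show that linear convergence is lost on each individual problem. Suppose that $f$ is $C^\infty$ and strongly convex with Lipschitz gradient, and that $\nabla^2f(0)$ has condition number $\kappa>1$. Put $a=1/(\kappa-1)$. For every ball $B$ centered at the minimizer, we find $c,C>0$ such that, for all $k\ge1$,

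$$ck^{-a}\le\sup_{x_0\in B}f_k\le Ck^{-a},\qquad \operatorname{vol}\{x_0\in B:f_k\ge ck^{-a}\}\ge ck^{-1/2}.$$

The upper bound holds for the whole class (5) with exact line search, so Li's method attains the worst order in that class on every such $f$. Unlike the examples in [6-9], our lower bounds require neither a nonstandard first direction nor a specially constructed function, and they are sublinear. We know of no earlier result of this kind.

Section 2 states the method and a general upper bound. Section 3 establishes the sharp rate. Section 4 gives iteration counts.

## 2. Algorithm

The parameter of [1] is

$$\beta_k=\frac{\|g_k\|^2}{d_{k-1}^Tg_{k-1}}-\mu\frac{\|g_k\|^2\,g_k^Td_{k-1}}{(d_{k-1}^Tg_{k-1})^2},\qquad\frac14<\mu<1.\tag{6}$$

Its second term is a descent correction of the type introduced by Hager and Zhang [10]. In [1], formula (6) is combined with an Armijo-type search. Neither that search nor its analysis is used here.

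**Algorithm 1:**

Step 1. Choose $x_0$ and put $k=0$.

Step 2. If $g_k=0$, stop and put $x_j=x_k$ for all $j>k$. Otherwise form $d_k$ from (3) and (6).

Step 3. Let $\alpha_k$ minimize $f(x_k+\alpha d_k)$, and form $x_{k+1}$ from (2).

Step 4. Increase $k$ by one and return to Step 2.

For any choice of $\beta_k$, exact line search gives $g_k^Td_{k-1}=0$ and $g_k^Td_k=-\|g_k\|^2$. Hence (6) becomes

$$\beta_k=-\beta_k^{FR},\tag{7}$$

whatever the value of $\mu$. With $p_k=d_k/\|g_k\|^2$ and $p_{-1}=0$, Algorithm 1 satisfies

$$p_k=-p_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad g_k^Tp_k=-1,\qquad g_{k+1}^Tp_k=0.\tag{8}$$

The next theorem builds on the recursion for $\|p_k\|^2$ used in [3-5].

**Theorem 1.** Let $f\in C^2$ satisfy

$$m_0I\preceq\nabla^2f(x)\preceq L_0I\quad(x\in\mathbb R^n),\qquad0<m_0<L_0,\tag{9}$$

and put $a_0=m_0/(L_0-m_0)$. Every method (2), (3), (5) with exact line search satisfies

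$$f_k\le f_0\prod_{j=1}^k\frac{j}{j+a_0}.\tag{10}$$

**Proof.** We need only consider indices before termination. By (5) and $g_{k+1}^Tp_k=0$,

$$\|p_{k+1}\|^2\le\|p_k\|^2+\|g_{k+1}\|^{-2}.$$

Suppose that $0\prec m_kI\preceq\nabla^2f\preceq L_kI$ on the convex set $\Omega_k=\{f\le f_k\}$. Since $g_k^Tp_k=-1$, the usual quadratic bounds give

$$f_{k+1}\le f_k-\frac1{2L_k\|p_k\|^2},\qquad\|g_{k+1}\|^2\ge2m_kf_{k+1}.$$

Therefore $U_k=f_k\|p_k\|^2$ satisfies

$$U_{k+1}\le U_k+\frac1{2m_k}-\frac1{2L_k},\qquad f_{k+1}\le f_k\Big(1-\frac1{2L_kU_k}\Big).\tag{11}$$

Take $m_k=m_0$ and $L_k=L_0$. As $U_0\le1/(2m_0)$, we obtain $2L_0U_k\le1+(k+1)/a_0$, and (10) follows. ∎

## 3. The Properties and the Rate of Convergence

The following assumption is in force throughout this section.

**Assumption A:**

(1) The function $f$ is $C^\infty$ and satisfies (9).

(2) The eigenvalues $m=\lambda_1\le\dots\le\lambda_n=L$ of $A=\nabla^2f(0)$ satisfy $m<L$.

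We put

$$\kappa=L/m,\qquad a=\frac1{\kappa-1},\qquad\nu=1-\frac1\kappa,\qquad\text{so that }a\nu=\frac1\kappa.\tag{12}$$

By (9), $\nabla f$ is a diffeomorphism of $\mathbb R^n$, and

$$2m_0f_k\le\|g_k\|^2\le2L_0f_k.\tag{13}$$

The letters $c,C$ denote positive constants that may change from line to line.

**Theorem 2.** Under Assumption A, for every method (2), (3), (5) with exact line search, the sequence $k^af_k$ has a finite limit. It is bounded uniformly for $x_0$ in a bounded set.

**Proof.** By (10), $\Omega_k$ has diameter $O(k^{-b})$, where $b=\min\{a_0,1\}/2$. In (11) we may therefore take $m_k\ge m_0$ with $m_k=m+O(k^{-b})$, and $L_k=L+O(k^{-b})$. This gives $2L_kU_k\le k/a+O(k^{1-b})$. Hence

$$(k+1)^af_{k+1}\le(1+Ck^{-1-b})\,k^af_k,$$

with $C$ uniform for bounded $x_0$. The product of the factors $1+Ck^{-1-b}$ converges, which proves both claims. ∎

For the lower bound we construct runs in which $g_k$ aligns with an eigenvector for $m$, while $d_k$ alternates in sign along an eigenvector for $L$.

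We begin with the planar quadratic with Hessian $\operatorname{diag}(1,\kappa)$ and $g_0=(1,s)$, $s>0$. Define

$$h(u)=\frac u{1+u^2}-\frac u{\kappa+u^2}=\frac{(\kappa-1)u}{(1+u^2)(\kappa+u^2)},$$

$$u_0=s,\qquad w_0=\frac s{1+s^2},\qquad u_{k+1}=\frac1{w_k}-u_k,\qquad w_{k+1}=w_k+h(u_{k+1}).\tag{14}$$

Then $u_1=1/s$ and

$$u_{k+2}=u_k-\frac{h(u_{k+1})}{w_kw_{k+1}}.\tag{15}$$

As long as the $u_k$ are nonnegative, $w_k$ is positive and nondecreasing, and $u_{k+2}\le u_k$. In particular, $u_ku_{k+1}\le1$.

**Lemma 1.** Suppose that $u_0,\dots,u_K\ge0$. On the planar quadratic, Algorithm 1 gives

$$g_k=\gamma_k\big(1,(-1)^ku_k\big)\quad(k\le K),\qquad p_k=-\frac{w_k}{\gamma_k}\big(u_{k+1},(-1)^k\big)\quad(k<K),$$

where $\gamma_0=1$ and, for $k<K$,

$$\frac{\gamma_{k+1}}{\gamma_k}=\frac{\kappa-u_ku_{k+1}}{\kappa+u_{k+1}^2}>0,\qquad\frac{f_k}{f_{k+1}}=1+\frac{\kappa}{w_k^2(\kappa-u_ku_{k+1})^2}.\tag{16}$$

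**Proof.** The formulas hold for $g_0$ and $p_0$. If they hold for $g_k$ and $p_k$, then

$$g_{k+1}=g_k+\frac{Ap_k}{p_k^TAp_k}=g_k-\frac{\gamma_k(u_k+u_{k+1})}{\kappa+u_{k+1}^2}\big(u_{k+1},(-1)^k\kappa\big),$$

which is the asserted vector. Moreover,

$$w_k\gamma_{k+1}/\gamma_k=w_k-u_{k+1}/(\kappa+u_{k+1}^2).$$

By (8), the second component of $p_{k+1}$ is thus $(-1)^kw_{k+1}/\gamma_{k+1}$. The first follows from $g_{k+1}^Tp_{k+1}=-1$.

The last formula follows from $f_k-f_{k+1}=1/(2p_k^TAp_k)$ and $f_{k+1}=\gamma_{k+1}^2(\kappa+u_{k+1}^2)/(2\kappa)$. ∎

We find positive solutions of (14) by shooting. A similar positivity problem for another recurrence is studied in [11].

**Lemma 2.** For every large $K$ there is a compact interval $J_K\subset(0,\infty)$ on which $u_0,\dots,u_K\ge0$, with $u_K=0$ at one end and $u_{K-1}=0$ at the other. These intervals satisfy $\min_{J_K}w_{K-1}\to\infty$. Moreover, some $s$ gives $u_k>0$ for all $k$.

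**Proof.** Let $N(s)\le\infty$ be the first index with $u_N\le0$. If $u_N=0$, then (14) and (15) give $u_{N+1}>0>u_{N+2}$. Consequently, if $N(s)$ is finite, then $N$ is finite and has the same parity near $s$.

We claim that $N$ is even for small $s$ and odd for large $s$. Let $t=\min\{s,1/s\}$ be small, and let $i\in\{0,1\}$ satisfy $u_i=t$. Call an index *low* if it has the parity of $i$, and *high* otherwise. Up to index $N$, low terms are at most $t$ and high terms are at most $1/t$. Put

$$N_0=2\lceil2(\kappa+1)/(\kappa-1)\rceil+1.$$

We have $w_0\le t$, and $h(u)\le\min\{u,1/u\}$ for $u>0$. Induction in (14) then shows, for $1\le k\le\min\{N,N_0\}$, that $w_{k-1}=O(t)$, and that $u_k\ge c/t\ge1$ when $k$ is high. So $N$ is not a high index at most $N_0$.

Suppose that $N>N_0$. For a low index $k\le N_0-2$, both $1/w_k$ and $1/w_{k+1}$ are at least $u_{k+1}\in[1,1/t]$. Thus (15) gives

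$$u_k-u_{k+2}\ge u_{k+1}^2h(u_{k+1})\ge\frac{\kappa-1}{2(\kappa+1)}\,t.$$

Summing produces a nonpositive term of index at most $N_0$, a contradiction. So $N$ is finite and low, which proves the claim.

Fix a compact interval $J\subset(0,\infty)$ at whose ends $N$ is finite with opposite parities, and let $K$ exceed both values. The closed set $\{s\in J:N(s)\le K\}$ splits by parity into two disjoint nonempty closed sets. Choose $J_K$ with one end in each set and with interior meeting neither. By continuity, $u_0,\dots,u_K\ge0$ on $J_K$. At either end, $u_N=0$ and $u_{N+2}<0$, so $N\in\{K-1,K\}$. Both values occur because the parities differ.

Finally, let $s$ be a cluster point of a sequence $s_K\in J_K$. All $u_k(s)$ are nonnegative. They are positive, because a zero would be followed by a negative term. They are also bounded. If $w_k(s)$ were bounded, then $h(u_k)\to0$, hence $u_k\to0$, contradicting $w_k=1/(u_k+u_{k+1})$. So $w_k(s)\to\infty$. Since $w_{K-1}(s_K)\ge w_k(s_K)$ for $k<K$, compactness of $J$ gives $\min_{J_K}w_{K-1}\to\infty$. ∎

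We return to a general $f$. By (8), the run after iteration $k\ge1$ is determined by the *state*

$$\xi=\frac{g_k}{\|g_k\|},\qquad\eta=\frac{p_{k-1}}{\|p_{k-1}\|},\qquad r=\|g_k\|,\qquad\theta=\frac1{\|g_k\|\,\|p_{k-1}\|}.\tag{17}$$

The vectors $\xi,\eta$ are orthonormal. Choose an orthonormal basis with $Ae_i=\lambda_ie_i$. Near the state $(e_1,e_n,0,0)$ we use the coordinates

$$X=(\xi_2,\dots,\xi_n,\ \eta_2,\dots,\eta_{n-1},\ r,\ \theta)\in\mathbb R^{2n-1}.$$

Up to $O(|X|^2)$, the remaining components are $\xi_1=\eta_n=1$ and $\eta_1=-\xi_n$.

Let $E^0$ be spanned by the coordinate axes $\xi_i$ with $\lambda_i=m$ and $\eta_i$ with $\lambda_i=L$. Near $0$, its points are exactly the states with $A\xi=m\xi$, $A\eta=L\eta$ and $r=\theta=0$. Let $\Pi$ be the coordinate plane of $(\xi_n,\theta)$. The symbol $\mathcal R$ denotes any smooth function of $X$ that is $O(|r|+|\theta|+|X|^2)$.

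**Lemma 3.** Near $X=0$, two iterations of Algorithm 1 act as a map $T(X)=X+\theta^2V(X)$, where $V$ is smooth in a full neighborhood of $0$ and

$$\begin{gathered}V_{\xi_i}=-\frac{\lambda_i-m}L\,\xi_i+\mathcal R,\qquad V_{\eta_i}=-\frac{L-\lambda_i}L\,\eta_i+\mathcal R\qquad(1<i<n),\\ V_{\xi_n}=\nu\xi_n+\mathcal R,\qquad V_r=r\Big(-\frac1\kappa+\mathcal R\Big),\qquad V_\theta=\theta(-\nu+\mathcal R).\end{gathered}\tag{18}$$

Moreover, $V$ vanishes on $E^0$. The derivative $M=DV(0)$ preserves $\Pi$ and acts there by $(\xi_n,\theta)\mapsto\nu(\xi_n-\theta,-\theta)$.

**Proof.** We first write the line search in a form that is smooth at the minimizer. Given $g\in\mathbb R^n$, $q\ne0$ and $t\in\mathbb R$, put $x=(\nabla f)^{-1}(g)$ and

$$\psi(g,q,t)=\int_0^\tau\nabla^2f(x+\sigma tq)\,q\,d\sigma,$$

where $\tau>0$ is determined by $q^T\psi=1$. By (9) and the implicit function theorem, $\psi$ is smooth. Also $\psi(0,q,0)=Aq/(q^TAq)$. If $t\neq0$ and $p=q/t$ satisfies $g^Tp=-1$, then the exact search along $p$ ends at $x+\tau tq$, where the gradient is

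$$g+t\,\psi(g,q,t).\tag{19}$$

Define

$$\begin{aligned}Q_1&=\eta+\theta\xi,&G_1&=\xi-\theta\,\psi(r\xi,Q_1,-r\theta),\\Q_2&=Q_1-\theta G_1/\|G_1\|^2,\quad&G_2&=G_1+\theta\,\psi(rG_1,Q_2,r\theta).\end{aligned}$$

By (8) and (19), $p_k=-Q_1/(r\theta)$, $g_{k+1}=rG_1$, $p_{k+1}=Q_2/(r\theta)$ and $g_{k+2}=rG_2$. The new state is therefore

$$\Big(\frac{G_2}{\|G_2\|},\ \frac{Q_2}{\|Q_2\|},\ r\|G_2\|,\ \frac{\theta}{\|G_2\|\,\|Q_2\|}\Big).$$

These formulas are smooth, and give $G_2^TQ_2=0$, for small $r,\theta$ of either sign. The terms of first order in $\theta$ cancel in $Q_2-\eta$ and in $G_2-\xi$. Each difference is thus $\theta^2$ times a smooth function, so $V$, $V_r/r$ and $V_\theta/\theta$ are smooth.

Now put $r=0$, $\ell=\eta^TA\eta$ and $\chi=\xi^TA\eta/\ell$. Expansion in $\theta$ gives

$$Q_2=\eta+\theta^2\Big(\frac{A\eta}\ell-2\chi\xi\Big)+O(\theta^3),\qquad G_2=\xi-\theta^2\,\frac{A\xi-2\chi A\eta}\ell+O(\theta^3),$$

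$$\|Q_2\|=1+\theta^2+O(\theta^3),\qquad\|G_2\|=1-\theta^2\Big(\frac{\xi^TA\xi}\ell-2\chi^2\Big)+O(\theta^3).$$

Hence, at $r=\theta=0$,

$$V_\xi=-\frac{A\xi-(\xi^TA\xi)\xi}\ell+2\chi\Big(\frac{A\eta}\ell-\chi\xi\Big),\qquad V_\eta=\frac{A\eta}\ell-\eta-2\chi\xi.$$

Both vanish on $E^0$. Up to $O(|X|^2)$, we have $\ell=L$, $\xi^TA\xi=m$ and $\chi=\nu\xi_n$. This proves (18).

The states in $\Pi$ are those with $r=0$ and $\xi,\eta\in\operatorname{span}(e_1,e_n)$, so $T$ preserves $\Pi$. At $\xi=e_1$, $\eta=e_n$, $r=0$, we have $Q_2=(1+\theta^2)e_n+O(\theta^3)$. Thus

$$e_n^TG_2=\theta\Big(\frac1{1+\theta^2}-\frac1{1+\theta^2/\kappa}\Big)+O(\theta^4)=-\nu\theta^3+O(\theta^4),$$

which gives the remaining entry of $M$ on $\Pi$. ∎

Degenerate fixed points of this type were studied by McGehee [12]. We give a direct argument based on the exit-set idea of Ważewski [13].

By (18), $M$ is triangular. It has the simple eigenvalue $\nu$, whose eigenspace is the $\xi_n$-axis, and the eigenvalue $0$ with multiplicity $\dim E^0$. Its other eigenvalues are negative; let $E^-$ be their invariant subspace. Write $X=(y,z,v)$, with $y\in E^0$, $z\in E^-$ and $v\in\mathbb R$ the component along the $\xi_n$-axis.

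Choose an inner product on $E^-$ and $\omega\in(0,\nu]$ such that $\langle z,Mz\rangle\le-3\omega|z|^2$. Scale it so that the eigenvector $(1/2,1)\in\Pi$ has length $1/4$, and put $|X|=|y|+|z|+|v|$. Then

$$y=0,\qquad|z|=|\theta|/4,\qquad v=\xi_n-\theta/2\qquad\text{on }\Pi.\tag{20}$$

Call a starting point *slow* if its run does not terminate and, for some choice of the eigenbasis and some $b\in(0,1)$, its states $X_j$ at iterations $2j$ satisfy $|X_j|=O(j^{-b})$.

**Lemma 4.** There is $\delta>0$ with the following property. Suppose that the states of a family of runs at a fixed even iteration form a continuous curve in $\{|X|<\delta,\ r>0,\ \theta>0\}$ joining $\{v>|z|\}$ to $\{v<-|z|\}$. Then some interior point of the curve comes from a slow starting point.

**Proof.** The function $V(X)-MX$ vanishes on $E^0$ and has derivative $O(|X|)$. Hence its norm is at most $C|X|\Gamma$, where $\Gamma=\max\{|z|,|v|\}$. Write $T(X)=(y_+,z_+,v_+)$. For small $\delta$ and $|X|\le4\delta$, we obtain $2\omega\theta^2<1$, $|T(X)|\le2|X|$, and

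$$\begin{gathered}|y_+-y|\le\omega\theta^2\Gamma,\qquad|z_+|\le(1-2\omega\theta^2)|z|+\omega\theta^2\Gamma,\\|v_+-(1+\nu\theta^2)v|\le\omega\theta^2\Gamma.\end{gathered}$$

In this ball, $v>|z|$ therefore implies $v_+>|z_+|$, and $v<-|z|$ implies $v_+<-|z_+|$. In the cone $|v|\le|z|$ we have

$$|z_+|\le(1-\omega\theta^2)|z|,\qquad|y_+-y|\le|z|-|z_+|.\tag{21}$$

While an orbit from the curve stays in the cone, $|y|+|z|$ does not increase, so $|X|<2\delta$. Its first point outside the cone thus has $|X|<4\delta$.

Consider the curve parameters whose first point outside the cone has $v>|z|$, and those for which it has $v<-|z|$. These two sets are disjoint, and each contains an endpoint. They are open, by continuity and the two implications above. By connectedness, some interior point has an orbit that never leaves the cone.

Along this orbit $r_j,\theta_j>0$, and (18) gives

$$\theta_{j+1}^{-2}=\theta_j^{-2}+2\nu+O(|X_j|).\tag{22}$$

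So $\theta_j^2\ge c/j$, and (21) yields $|z_j|=O(j^{-b})$ for some $b\in(0,1)$. It also shows that $y_j$ has a limit $y_\infty$ with $|y_j-y_\infty|\le|z_j|$. Thus the state converges at rate $O(j^{-b})$ to some $(\xi_\infty,\eta_\infty,0,0)$ with $A\xi_\infty=m\xi_\infty$ and $A\eta_\infty=L\eta_\infty$. An eigenbasis with $e_1=\xi_\infty$ and $e_n=\eta_\infty$ shows that the starting point is slow. ∎

The next lemma shows that nearby runs separate from a slow run no faster than $\sqrt k$.

**Lemma 5.** If $x_0$ is slow, then $\lim k^af_k>0$. Moreover, there is $c>0$ such that, for every $k\ge1$, the run from any point $\tilde x_0$ satisfies

$$\|\tilde x_0-x_0\|\le ck^{-1/2}\quad\Longrightarrow\quad f(\tilde x_k)\ge ck^{-a}.$$

**Proof.** Use the eigenbasis from the definition, and let $r_j,\theta_j$ be the last components of $X_j$. By (22),

$$\theta_j^2=\frac1{2\nu j}+O(j^{-1-b}).\tag{23}$$

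Replace the coordinates $r,\theta$ by $\ln(r\theta^{-a})$ and $\ln\theta$, and call the new coordinate vector $Y$. The map $T$ becomes $Y\mapsto Y+\theta^2W(X)$, with $W$ smooth in $X$. By (12) and (18), the last two components of $W$ are $\mathcal R$ and $-\nu+\mathcal R$. The others are those of $V$.

Since $\sum\theta_j^2|X_j|<\infty$, the sequence $\ln(r_j\theta_j^{-a})$ converges. Hence $r_j^2\ge cj^{-a}$. With (13) and Theorem 2, this proves the first claim.

Differentiation in the last two coordinates of $Y$ acts as $r\partial_r$ and $\theta\partial_\theta+ar\partial_r$. The derivatives of each $\mathcal R$ in $\xi_i$ and $\eta_i$ are $O(|X|)$. The Jacobian of $T$ in $Y$ is therefore $I+\theta^2(D+O(|X|))$, where $D$ is diagonal with entries

$$-\frac{\lambda_i-m}L,\qquad\nu,\qquad-\frac{L-\lambda_i}L,\qquad0,\qquad-2\nu.$$

For small $X$, its Euclidean operator norm is at most $1+\theta^2(\nu+C|X|)$.

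Fix a small $\Delta>0$ and a large $j_0$, and put $\Delta_j=\|\tilde Y_j-Y_j\|$. Suppose that $j\ge j_0$ and $\Delta_j\le\Delta$. On the segment from $Y_j$ to $\tilde Y_j$ we have $\theta^2\le\theta_j^2(1+C\Delta_j)$ and $|X|\le C(|X_j|+\Delta_j)$. By (23),

$$\Delta_{j+1}\le\Delta_j\Big(1+\frac1{2j}+Cj^{-1-b}+C\frac{\Delta_j}j\Big).\tag{24}$$

Let $k\ge j_0$. If $\Delta_i\le\Delta\sqrt{i/k}$ for $j_0\le i\le j$, where $j<k$, then $\sum_{i=j_0}^j\Delta_i/i\le2\Delta$. So (24) gives

$$\Delta_{j+1}\le C_1\Delta_{j_0}\sqrt{j+1},$$

with $C_1\ge1$ independent of $j$ and $k$. By induction, $\Delta_{j_0}\le\Delta/(C_1\sqrt k)$ implies $\Delta_k\le\Delta$. In that case

$$f(\tilde x_k)\ge f(\tilde x_{2k})\ge\frac{\tilde r_k^2}{2L_0}\ge\frac{e^{-2(1+a)\Delta}\,r_k^2}{2L_0}\ge ck^{-a}.$$

Finally, $Y_{j_0}$ depends smoothly on the starting point near $x_0$, so $\Delta_{j_0}\le C\|\tilde x_0-x_0\|$. Decreasing $c$ covers $k<j_0$. ∎

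**Theorem 3.** Let Assumption A hold, and let $B$ be any ball centered at the minimizer. Then Algorithm 1 has the following properties.

(i) Some $x_0\in B$ gives $0<\lim_{k\to\infty}k^{1/(\kappa-1)}f_k<\infty$.

(ii) There is $c>0$, depending on $f$ and $B$, such that for all $k\ge1$,

$$\operatorname{vol}\{x_0\in B:f_k\ge ck^{-1/(\kappa-1)}\}\ge ck^{-1/2}.$$

**Proof.** In an eigenbasis, parametrize starting points by $g_0=\varrho(1,\zeta,s)$, with $\varrho>0$ and $\zeta\in\mathbb R^{n-2}$. The variable $\zeta$ is absent if $n=2$. By (8) and (19), the vectors $\hat g_k=g_k/\varrho$ and $\hat p_k=\varrho p_k$ satisfy

$$\hat p_k=-\hat p_{k-1}-\hat g_k/\|\hat g_k\|^2,\qquad\hat g_{k+1}=\hat g_k+\psi(\varrho\hat g_k,\hat p_k,\varrho).$$

This recursion is smooth up to $\varrho=0$ as long as $\hat g_k\ne0$. At $\varrho=0$, $\zeta=0$, it is the recursion of Lemma 1 in the plane spanned by $e_1,e_n$.

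Take $\varrho=0$, $\zeta=0$, $K$ even and $s\in J_K$. By Lemma 1, the state at iteration $K$ has $r=0$ and

$$\xi=\frac{e_1+u_Ke_n}{\sqrt{1+u_K^2}},\qquad\eta=\frac{e_n-u_Ke_1}{\sqrt{1+u_K^2}},\qquad\theta=\frac{\gamma_{K-1}(u_{K-1}+u_K)}{\gamma_K(1+u_K^2)}>0.$$

By Lemma 2, $u_{K-1}+u_K=1/w_{K-1}\to0$ uniformly on $J_K$. So for large $K$ these states form a curve in $\Pi\cap\{|X|<\delta\}$, on which

$$\xi_n=(1+o(1))u_K,\qquad\theta=(1+o(1))(u_{K-1}+u_K).$$

By (20), $|z|=\theta/4$, while $v=-\theta/2$ at one end and $v=(\frac12+o(1))\theta$ at the other. Fix $K$ so large that the ends lie in $\{v<-|z|\}$ and $\{v>|z|\}$.

These strict conditions persist for $0<\varrho\le\varrho_0$ and $\|\zeta\|\le\varrho_0$ if $\varrho_0$ is small, and then $r>0$. We may also assume that all these starting points lie in $B$. By Lemma 4, for each such $(\varrho,\zeta)$, some $s$ in the interior of $J_K$ gives a slow starting point. Lemma 5 and Theorem 2 prove (i).

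Let $P=[\varrho_0/2,\varrho_0]\times\{\|\zeta\|\le\varrho_0\}$. For an integer $l\ge1$, let $P_l$ consist of those $(\varrho,\zeta)\in P$ for which

$$\operatorname{meas}\{s\in J_K:f_k\ge k^{-a}/l\}\ge k^{-1/2}/l\qquad\text{for all }k\ge1.$$

These sets are measurable, since $f_k$ is a Borel function of $x_0$. By Lemma 5 they cover $P$, so one of them has positive measure. The map $(\varrho,\zeta,s)\mapsto x_0$ is injective, and its Jacobian determinant is bounded away from zero on $P\times J_K$. Fubini's theorem now gives (ii). ∎

## 4. Iteration Counts

Let $NI(\varepsilon)$ be the first $k$ for which $\|g_k\|^2<\varepsilon$. This is the stopping test in the algorithm of [1].

**Corollary 1.** Let Assumption A hold, let $B$ be a ball centered at the minimizer, and let $\mathbb E$ denote the mean over $x_0$ uniform in $B$. For all $k\ge1$ and all small $\varepsilon>0$, Algorithm 1 satisfies

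$$ck^{-a-1/2}\le\mathbb Ef_k\le Ck^{-a},$$

$$c\varepsilon^{-(\kappa-1)}\le\sup_{x_0\in B}NI(\varepsilon)\le C\varepsilon^{-(\kappa-1)},\qquad\mathbb E\,NI(\varepsilon)\ge c\varepsilon^{-(\kappa-1)/2},$$

where $c,C$ depend on $f$ and $B$.

**Proof.** The first line follows from Theorems 2 and 3. The upper bound on $NI$ follows from Theorem 2 and (13).

Since $f_k$ is nonincreasing, $f_k\ge\varepsilon/(2m_0)$ implies $NI(\varepsilon)>k$. By Theorem 3(ii), for a suitable $k$ of order $\varepsilon^{-(\kappa-1)}$, this event has probability at least $ck^{-1/2}$. Both lower bounds follow. ∎

For quadratics, the worst-case constants can be made absolute.

**Theorem 4.** There is an absolute constant $C_0$ with the following property. On every strongly convex quadratic with condition number $\kappa\ge5$, some $x_0\ne0$ makes Algorithm 1 satisfy

$$\big(C_0(k+1)\big)^{-1/(\kappa-1)}\le\frac{f_k}{f_0}\le(k+1)^{-1/(\kappa-1)}\qquad(k\ge0).$$

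The upper bound holds for every $x_0\ne0$.

**Proof.** The upper bound follows from (10) with $a_0=a$, since $1+a/j\ge(1+1/j)^a$.

For the lower bound, restrict to the invariant plane spanned by $e_1,e_n$. Scale $f$ so that $m=1$, which does not change the iterates. By Lemma 2, choose $s$ with all $u_k>0$. We first bound $\sigma=s^2$ independently of $\kappa$. From (14),

$$u_kw_k-u_{k+1}h(u_{k+1})=u_{k+2}w_{k+1}>0.\tag{25}$$

For $k=0$, this says that $\sigma>1-2/\kappa\ge3/5$.

Suppose that $\sigma>1$. Since $h(u_1)\le w_0$, we have $w_1\le2w_0$, and so $(s-1/s)/2\le u_2\le s$. Then (25) with $k=1$ gives

$$\Big(\frac{\sigma-1}{\sigma+1}\Big)^2\frac4{5+\sigma}\le u_2h(u_2)<u_1w_1\le\frac2{1+\sigma}.$$

Hence $\sigma^2-10\sigma-3<0$, and $\sigma<11$.

In all cases, therefore, $w_0\ge1/4$ and $u_k^2\le11$ for every $k$. In this range $u/48\le h(u)\le u$ and $h(u)=\nu u(1+O(u^2))$. All implied constants in the rest of the proof are absolute.

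Since $u_k+u_{k+1}=1/w_k$, the quantity

$$w_{k+1}^2-w_{k-1}^2=(w_{k+1}+w_{k-1})\big(h(u_k)+h(u_{k+1})\big)$$

is at least $1/48$ and equals $2\nu+O(w_k^{-2})$. The first fact gives $w_k^2\ge(k+1)/96$. The second then gives $w_k^2=\nu(k+1)+O(\ln(k+2))$. Using (12), (16) and $u_ku_{k+1}\le\min\{1,w_k^{-2}\}$, we obtain

$$\ln\frac{f_k}{f_{k+1}}\le a\Big(\frac1{k+1}+O\Big(\frac{\ln(k+2)}{(k+1)^2}\Big)\Big).$$

Summation gives $\ln(f_0/f_k)\le a(\ln(k+1)+O(1))$, as required. ∎

Table 1 compares Theorem 4 with the classical bounds. For $\varepsilon=1/2$, its last row is of order $2^\kappa$.

**Table 1.** Worst-case number of iterations to reach $f_k\le\varepsilon f_0$, $0<\varepsilon<1$, on a quadratic with $\kappa\ge5$ and exact line search

| Method | $\beta_k$ | Iterations |
|---|---|---|
| Fletcher-Reeves | $\beta_k^{FR}$ | at most $n$ |
| Steepest descent | $0$ | at most $\lceil\frac\kappa4\ln\frac1\varepsilon\rceil$ |
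| Algorithm 1 | $-\beta_k^{FR}$ | between $\varepsilon^{-(\kappa-1)}/C_0-1$ and $\varepsilon^{-(\kappa-1)}$ |

## 5. Conclusion

With exact line search and no restarts, formula (6) has worst-case error of exact order $k^{-1/(\kappa-1)}$ on every function satisfying Assumption A. Its mean error over a ball about the minimizer also decays only polynomially.

The effect belongs to the boundary of the class (5). If $|\beta_k|\le q\beta_k^{FR}$ with $q<1$, the proof of Theorem 1 gives $U_{k+1}\le q^2U_k+1/(2m_0)$, and hence $f_{k+1}\le(1-(1-q^2)m_0/L_0)f_k$. Under exact line search, any fixed damping of (6) therefore restores linear convergence.

We have not determined the rate from almost every individual starting point, or the exact exponent of the mean error, which Corollary 1 places between $a$ and $a+\frac12$.
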